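# The Query Complexity of Value Alignment Verification with Implicit Values

Claude

*Autonomous unpublished manuscript*

## Abstract

A human who cannot write down her reward function wants to know whether a black-box robot acts in her interest. Brown, Schneider, Dragan and Niekum (2021) identified this as the most general form of value alignment verification and left its theory open. We determine its query complexity.

The environment is any known finite MDP with horizon $H$ and $k$ reward features, and the robot is arbitrary. Alignment means small expected regret relative to the gap between the best and worst policies, even when that gap comes from arbitrarily rare events.

At constant accuracy there are three regimes. A test that is graded without the human needs $\Theta(k)$ yes/no questions, as many as learning her reward. If she answers one more question after the test, the optimal total number of questions and test drives is $\Theta(\sqrt k)$. If she takes part in the test, $O(\log k\log H)$ questions and $O(\log k)$ drives suffice. More precisely, with $r$ drives the optimal number of questions is $\Theta(\log k\cdot\log(rH)/\log r)$, for $r$ between a polylogarithm and a small power of $k$. No bound depends on the number of states or actions.

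## 1 Introduction

Before an autonomous system is trusted with a risky task, someone has to check that it will do what its user wants. The user usually cannot state her objective, and the system can usually be inspected only by running it. Moreover, the decisions that matter may arise once in a billion episodes, and only the user knows which ones they are. This paper studies **implicit value alignment verification**: *how many questions to the human, and how many test drives of the robot, are needed to decide whether the robot is nearly optimal for her?*

Brown et al. (2021) introduced value alignment verification and asked for a short "driver's test" for autonomous agents. Their guarantees assume a tester who knows the reward and a robot that is rational. For black-box robots they give heuristics. For a human with implicit values they propose, without a guarantee, to learn her reward approximately and compile it into a test. They also show that verification can be cheaper than learning, provided the tester may build arbitrary environments and read entire policies.

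We remove the explicit reward, the rationality of the robot and the power to build environments. We begin with the idealized case of a known reward, where a single test drive yields a coin whose bias is exactly the robot's regret. We then hide the reward and consult the human at successively more points. The optimal costs at constant accuracy, with $q$ questions and $r$ drives, are as follows.

| Test | The human is consulted | Optimal cost |
|---|---|---|
| Self-grading | before the drives | $q=\Theta(k)$ |
| Reusable | before the drives, and once after | $r=\Theta(1+k/(q+1))$ |
| Interactive | throughout | $q=\Theta(\log k\cdot\log(rH)/\log r)$ |

The last row holds for $C\log^2(kH)\le r\le k^c$, where $c,C>0$ are absolute constants.

Thus compiling preferences into a stand-alone test is, in the worst case, no cheaper than reward learning. One grading question gives a quadratic saving, and interaction gives an exponential saving in $k$ in every environment. We finish by showing that the interactive test tolerates a reward that is not linear in the features.

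## 2 Related work

**Value Alignment:** Cooperative inverse reinforcement learning (Hadfield-Menell et al., 2016) and learning from preferences (Christiano et al., 2017) aim to produce an aligned agent. Debate protocols check a computation with few human judgments, but need competing provers (Brown-Cohen et al., 2024). We follow Brown et al. (2021) in testing one agent that has already been trained.

**Reward Learning:** Amin et al. (2017) bound the number of demonstrations needed to identify a reward. Brown et al. (2020) evaluate policies under a learned posterior over rewards. Our reusable and interactive tests collect too few answers to identify the reward.

**Policy Evaluation:** Changes of measure and splitting are classical tools for rare events (Kahn and Harris, 1951; Glynn and Iglehart, 1989). Rare-event sampling has been used to evaluate agents (Uesato et al., 2019; Xu et al., 2021). Pranger et al. (2024) test a policy at the states where its decisions matter most. In these works the failure criterion is known. Here the sampling distribution has to be obtained from the human.

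**Sampling and Communication:** We use several known ideas. Lemma 2 is a sensitivity bound in the sense of Langberg and Schulman (2010), proved with a barycentric spanner (Awerbuch and Kleinberg, 2008). Naming a sample from a shared random list follows Harsha et al. (2010). Simulating an interaction in accepted or rejected chunks follows Barak et al. (2013). Our backward scan is a discrete form of the construction of a random time with a prescribed survival process (Jeanblanc and Song, 2011). Elicitation by comparisons uses tools from compressed sensing (Plan and Vershynin, 2013; Vershynin, 2015).

## 3 Notation

An environment has finite state layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_{H+1}$, finite action sets, and transition probabilities $P(s'\mid s,a)$ from each layer to the next. The last layer is terminal and every state is reachable. A random initial state is modeled by a dummy first step.

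Rewards are $R_v(s,a)=v^\top\phi(s,a)$ with $\phi(s,a)\in\mathbb R^k$. A discount factor can be absorbed into $\phi$. We assume no bound on $\phi$ and no lower bound on nonzero transition probabilities. The tester knows $P$ and $\phi$, but not the human's weight vector $w$.

Policies may be randomized and history dependent. We write $P^\pi(h)$ for the probability of a history $h$ under $\pi$. Let $V_v^+,Q_v^+$ be the value functions of the best policy for $R_v$, and $V_v^-,Q_v^-$ those of the worst. Define the **stakes** at a state and the **gap** of an action by

$$W_v(s)=V_v^+(s)-V_v^-(s),\qquad G_v(s,a)=V_v^+(s)-Q_v^+(s,a).$$

Put $\|v\|=W_v(s_1)$. We drop the subscript when $v=w$. If $\|w\|=0$ every policy is optimal, so we assume otherwise and scale to $\|w\|=1$. Logarithms are base 2.

## 4 Implicit Value Alignment Verification

We first define the problem and the queries. We then treat an explicit human, followed by the three kinds of test for an implicit human.

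**Definition 1.** The **regret** of a robot $\pi$ is $\operatorname{Reg}(\pi)=V^+(s_1)-V^\pi(s_1)\in[0,1]$. An **$(\epsilon,\delta)$-test** passes the robot if $\operatorname{Reg}(\pi)\le\epsilon/2$ and fails it if $\operatorname{Reg}(\pi)\ge\epsilon$, with error probability at most $\delta$ for every $w$ and $\pi$.

Throughout, $0<\epsilon\le1$ and $0<\delta\le1/3$. The robot may depend on $w$ and on the testing algorithm, but not on the tester's coins.

Brown et al. (2021) require small regret from every state. A black-box robot can violate that requirement at a single state, so testing it may take a number of queries proportional to the number of states. We therefore measure regret from the initial distribution.

### 4.1 Query Types

A **drive** starts from any history chosen by the tester and runs forward. The robot supplies each action according to its policy, and the tester chooses each next state. Drives are run one at a time, and resuming from an earlier point counts as a new drive.

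A **question** is any yes/no question whose answer is determined by the human's reward and by what the tester shows her. All our lower bounds allow arbitrary questions.

A **comparison** is a question asking which of two lotteries she prefers. It is **plain** if the lotteries are over fully specified policies. Otherwise the prizes may also be "act best from $s$", "act worst from $s$" and "take $a$ at $s$, then act best". Judgments that involve optimal continuations also underlie regret-based preference models (Knox et al., 2024). One comparison reveals the sign of any linear combination of stakes and gaps.

**Definition 2.** A test is **self-grading** if all questions precede all drives. It is **reusable** if it consists of elicitation questions, then drives, then grading questions. An **interactive** test may use any order.

### 4.2 Verification with an Explicit Human

A **guide** is a function $U\ge0$ on states that vanishes on terminal states and satisfies

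$$U(s)\ge\sum_{s'}P(s'\mid s,a)\,U(s')\qquad\text{for all }s,a.$$

In a **$U$-drive**, after the robot plays $a$ at $s$, the tester moves to $s'$ with probability $P(s'\mid s,a)U(s')/U(s)$. With the remaining probability the drive ends. The ratios telescope, so a history $h$ ending in $(s,a)$ occurs with probability

$$P^\pi(h)\,U(s)/U(s_1).\tag{1}$$

The Bellman equations give

$$W(s)=G(s,a)+\big(Q^-(s,a)-V^-(s)\big)+\sum_{s'}P(s'\mid s,a)W(s').\tag{2}$$

All three terms are nonnegative, so the stakes of any reward form a guide. The **audit** is the $W$-drive that chooses among these terms in proportion to their sizes. On the first it stops and reports a *fault*. On the second it stops without a fault, and on the third it continues.

**Lemma 1.** *The audit reports a fault with probability exactly $\operatorname{Reg}(\pi)$. Hence a tester who knows $w$ has an $(\epsilon,\delta)$-test with $O(\epsilon^{-1}\log(1/\delta))$ drives.*

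A tester who does not know $w$ needs a substitute for $W$. We say that $U$ **covers** $s$ if $W(s)\le U(s)$.

**Lemma 2.** *There is a guide $U_0$, depending only on $P$ and $\phi$, such that $U_0(s_1)\le k$ and $W_v\le\|v\|\,U_0$ for every $v$.*

Both lemmas are proved in Appendix A.1.

### 4.3 Self-Grading and Reusable Tests

The pipeline proposed by Brown et al. (2021) for an implicit human is self-grading. Such a test cannot beat learning in the worst case (Appendix A.2).

**Proposition 1.** *With $O(k\log(2/\epsilon))$ questions one can learn $w$ to within $\epsilon/8$ in $\|\cdot\|$ and obtain a self-grading test. In some environment every self-grading test needs $\Omega(k)$ questions, however many drives it uses.*

One question after the drives changes this.

**Theorem 1.** *Let $m\ge1$ be an integer and $D=\log(1/\delta)$. In every environment there are reusable $(\epsilon,\delta)$-tests, each graded by one comparison, with the following costs.*

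*(a) $O(mD)$ elicitation questions and $O\big((1+k/m)D^2/\epsilon\big)$ drives. With no elicitation, $O(kD/\epsilon)$ drives suffice.*

*(b) $O(m\log(2m)D)$ plain comparisons and $O\big((1+k\log(2k)/m)D^2/\epsilon\big)$ drives.*

*Conversely:*

*(c) For all $k,q,\epsilon$ there is an environment of horizon 2 in which every reusable test with $q$ elicitation questions needs $\Omega\big((1+k/(q+1))/\epsilon\big)$ drives, however many grading questions it asks.*

*Proof sketch.* With $O(m)$ answers the tester obtains a copy of $w$ corrupted by symmetric noise of norm about $k/m$. For $m\ll k$ this is useless as an estimate. However, stakes are convex in the reward, so at each state the noisy copy overestimates them with probability at least $1/2$. A few such copies give a guide that covers the states carrying most of the regret. The human then grades the importance-weighted gaps. See Appendices A.3 and A.4. ∎

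For constant $\delta$, the least total number of questions and drives is therefore $\Theta(\sqrt{k/\epsilon}+1/\epsilon)$, with no dependence on the horizon. Comparisons alone attain this up to logarithmic factors. One elicitation serves $N$ robots if $\delta$ is replaced by $\delta/N$.

### 4.4 Interactive Tests

If the human can react to the drives, the tester can reproduce her audit exactly while learning very little about her reward.

**Theorem 2.** *Let $\Lambda\ge2$ be an integer and $L=1+\lfloor\log_\Lambda k\rfloor$. In every environment there is an interactive procedure that reports a fault with probability exactly $\operatorname{Reg}(\pi)$. In expectation it uses at most $2\Lambda L$ drives and $O(L\log(\Lambda H))$ questions.*

Repeating it $O(\epsilon^{-1}\log(1/\delta))$ times gives an $(\epsilon,\delta)$-test that never fails an optimal robot. For $\Lambda=2$ and $k,H\ge2$, each repetition costs $O(\log k)$ drives and $O(\log k\log H)$ questions.

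*Proof sketch.* The ratio $W/U_0$ starts at $1/k$ or more and never exceeds 1. Cut the audit whenever this ratio has grown by a factor $\Lambda$, which gives at most $L$ stages. Within a stage the audit is close enough to a $U_0$-drive for rejection sampling. The human watches about $\Lambda$ drives and names a point in one of them from which to continue. See Appendix A.5. ∎

The product of the two logarithms is necessary.

**Theorem 3.** *There are constants $c,C>0$ with the following property. Let $H\ge2$ and $C\log^2(kH)\le r\le k^c$. In the worst environment with $k$ features and horizon $H$, the least number of questions in a $(1/4,1/3)$-test with at most $r$ drives is*

$$\Theta\!\left(\frac{\log k\,\cdot\,\log(rH)}{\log r}\right).$$

*Proof sketch.* For the lower bound, the stakes rest on a chain of about $\log k/\log r$ unlikely events. Each happens at a time known only to the human, and its form depends on the robot's preceding action. The tester cannot force such an event without locating its time, which takes about $\log H$ answers. Tensor products of nearly orthogonal vectors encode the chain in $k$ features. See Appendix A.6. ∎

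Theorem 2 asks the human to select a point in a drive. If she answers only comparisons, the dependence on $k$ remains logarithmic (Appendix A.5).

**Proposition 2.** *For $0<\eta<1$, one drive and $O(H\log(2kH/\eta))$ comparisons suffice to report a fault with probability within $\eta$ of $\operatorname{Reg}(\pi)$.*

## 5 Generalization Beyond Linear Rewards

None of our tests assumes that the robot has a reward function or knows the features. The assumption on the human can also be weakened.

Indicator features represent every reward. So Theorem 2 applies to an arbitrary reward with $k=|\mathcal S||\mathcal A|$, at a cost logarithmic in the size of the environment. The next result handles a smaller set of features that is only approximately right. Stakes, regret and $\|\cdot\|$ are defined for general rewards as before.

**Theorem 4.** *There is a procedure with the costs of Theorem 2, with $4k$ in place of $k$, that has the following property. Let the human's reward $R$ satisfy $\|R\|=1$ and $\|R-R_v\|\le\eta<1$ for some $v$. Then the procedure reports a fault with probability within $2\eta$ of the robot's regret under $R$.*

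The misspecification is thus not amplified by $k$ or $H$. The proof is in Appendix A.5.

## 6 Discussion

We have found the cost of verifying a black-box robot against implicit values in three regimes, with matching lower bounds. Verification can be exponentially cheaper than reward learning in a fixed environment. In the worst case, this saving requires the human to take part in the test.

The results have limits. The tester needs the dynamics and must be able to restart the robot from a chosen history. The human answers without noise and can judge best and worst continuations. We count her answers rather than the effort needed to produce them, and in Theorem 2 one answer may depend on many states. The interactive bound is shown to be tight only at constant accuracy. Its optimal dependence on $\epsilon$ remains open, as do the cases of noisy answers and uncertain dynamics.

## A Theory and Proofs

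### A.1 Stakes and Guides

*Proof of Lemma 1.* Telescoping $V^+$ along a trajectory gives the performance difference identity

$$\operatorname{Reg}(\pi)=\sum_h P^\pi(h)\,G(s,a),\tag{3}$$

where $h$ ranges over histories of all lengths and $(s,a)$ is the last pair of $h$. By (1), the audit reaches $h$ with probability $P^\pi(h)W(s)$. It then reports a fault with probability $G(s,a)/W(s)$. Summing over $h$ gives (3).

For the test, pass the robot if the frequency of faults is below $3\epsilon/4$, and apply the multiplicative Chernoff bound. ∎

For each $s$, the map $v\mapsto W_v(s)$ is a seminorm, since it is the maximum over pairs of policies of the difference of their values. If $\|v\|=0$, then $W_v\equiv0$, because $W_v$ is a guide and all states are reachable.

We therefore work modulo $\{v:\|v\|=0\}$. Then $\|\cdot\|$ is a norm on a space of dimension at most $k$, and we write $B$ for its unit ball. The dual unit ball consists of the differences of feature expectations of two lotteries over policies. So one plain comparison reveals the sign of any chosen linear functional of $w$.

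*Proof of Lemma 2.* Choose a basis $b_1,b_2,\dots$ of vectors in $B$ with maximal absolute determinant. By Cramer's rule, every $v$ equals $\sum_i c_ib_i$ with $|c_i|\le\|v\|$. Take $U_0=\sum_iW_{b_i}$. This is a guide with $U_0(s_1)\le k$, and $W_v\le\|v\|U_0$ by the triangle inequality. ∎

### A.2 Self-Grading Tests

*Proof of Proposition 1.* The unit sphere of $\|\cdot\|$ has an $\epsilon/8$-net of size at most $(1+16/\epsilon)^k$. The human names a net point $v$ within $\epsilon/8$ of $w$. Regrets under $v$ and $w$ differ by at most $\|v-w\|$. So it suffices to distinguish regret at most $5\epsilon/8$ from regret at least $7\epsilon/8$, which the tester does with audits for $v$.

The lower bound is the standard one for the index function (Kremer et al., 1999). Take one state whose actions have features $0,e_1,\dots,e_k$. Let $w_k=1$, and let $w_1,\dots,w_{k-1}$ be uniform bits. The robot that plays $e_i$ has regret $1-w_i$. Hence each $w_i$ can be recovered with probability $2/3$ from the $q$ answers and the tester's coins. By independence and Fano's inequality, $q\ge(k-1)(1-h_2(1/3))$, where $h_2$ is binary entropy. ∎

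### A.3 Proof of Theorem 1(a) and (b)

An **$M$-hint** is a random pair $z,z'\in B$ such that, for every fixed seminorm $N$,

$$\Pr\big[N(w)\le M\,(N(z)+N(z'))\big]\ge1/4.$$

**Lemma 3.** *The tester can obtain (a) a $(1+k/m)$-hint with $O(m)$ questions, and (b) an $O(1+k\log(2k)/m)$-hint with $O(m\log(2m))$ plain comparisons.*

*Proof.* We use twice the following fact. If $\xi$ is a symmetric random vector, then $\Pr[N(x+\xi)\ge N(x)]\ge1/2$. It holds because $N(x+\xi)+N(x-\xi)\ge2N(x)$.

(a) Let $\lambda=k/m$. The tester draws $\lceil e^m\rceil$ uniform points from $(1+\lambda)B$. Each lies in $w+\lambda B$ with probability at least $(1+1/\lambda)^{-k}\ge e^{-m}$. So with probability at least $1-1/e$ one of them does, and the human names the first such point $y$.

Put $z=y/(1+\lambda)$, or $z=0$ if there is no such point, and put $z'=0$. Given that $y$ exists, $y-w$ is symmetric. The hint therefore succeeds with probability at least $(1-1/e)/2>1/4$.

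(b) Let $g$ be a standard Gaussian vector, $\alpha=\mathbb E\|g\|$ and $\beta=\mathbb E\sup_{x\in B}\langle g,x\rangle$. Write $|\cdot|$ for the Euclidean norm. We use two published facts. First, coordinates can be chosen so that $\alpha\beta=O(k\log(2k))$ (Figiel and Tomczak-Jaegermann, 1979; Pisier, 1989, Chapters 2–3). Second, for independent copies $g_i$ of $g$,

$$\mathbb E\sup_{x\in B}\Big|\frac1m\sum_{i\le m}|\langle g_i,x\rangle|-\sqrt{2/\pi}\,|x|\Big|\le\frac{4\beta}{\sqrt m}.\tag{4}$$

This follows from symmetrization and contraction (see Vershynin, 2015).

*First batch.* With $O(m)$ comparisons, find the $u\in\{\pm g_1,\dots,\pm g_m\}$ that maximizes $\theta=\langle u,w\rangle$. Then $\theta>0$ almost surely, and $\mathbb E\theta\le m\beta$. The sign of $\langle g_i-tu,w\rangle$ compares $\langle g_i,w/\theta\rangle\in[-1,1]$ with $t$. Bisection therefore gives numbers $y_i$ within $m^{-3/2}$ of $\langle g_i,w/\theta\rangle$ for all $i\le m$, using $O(m\log(2m))$ comparisons.

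Let $v$ minimize $\|v\|$ subject to $|\langle g_i,v\rangle-y_i|\le m^{-3/2}$ for all $i\le m$, and put $x=w-\theta v$. Since $w/\theta$ is feasible,

$$\|\theta v\|\le1,\qquad\|x\|\le2,\qquad|\langle g_i,x\rangle|\le2\theta m^{-3/2}.$$

By (4), $\mathbb E|x|\le\sqrt{\pi/2}\,(2+8)\beta/\sqrt m\le13\beta/\sqrt m$.

*Second batch.* For $m<i\le2m$, one comparison gives

$$\sigma_i=\operatorname{sign}\langle g_i-\langle g_i,v\rangle u,\,w\rangle=\operatorname{sign}\langle g_i,x\rangle.$$

Put $y=\frac1m\sum_{i>m}\sigma_ig_i$, $z=v/\|v\|$ and $z'=y/\|y\|$, where $0/0=0$. Then $N(w)\le N(z)+N(x)$, so we may assume $x\ne0$.

Given the first batch, $y=\mu x/|x|+\xi$. Here $\mu$ is the mean of $m$ absolute standard Gaussians, and $\xi$ is an independent centered Gaussian vector in $x^\perp$ with covariance $I/m$ on that subspace. Jensen's inequality gives $\mathbb E\|\xi\|\le\alpha/\sqrt m$.

Markov's inequality bounds three failure probabilities:

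- $|x|>130\beta/\sqrt m$ has probability at most $1/10$.
- $\|\xi\|>20\alpha/\sqrt m$ has probability at most $1/20$.
- $\mu<1/40$ has probability at most $1/10$, since it forces half of the absolute Gaussians below $1/20$.

By symmetry, $N(y)\ge\mu N(x)/|x|$ with probability at least $1/2$. So with probability at least $1/4$,

$$N(x)\le\frac{|x|\,\|y\|}{\mu}N(z')\le\Big(\|x\|+\frac{|x|\,\|\xi\|}{\mu}\Big)N(z')\le\big(2+O(\alpha\beta/m)\big)N(z').\qquad∎$$

*The test.* Collect $J=O(D)$ independent $M$-hints and put

$$U=M\sum_{j\le J}(W_{z_j}+W_{z_j'}).$$

This is a guide with $U(s_1)\le2JM$. Each fixed state is uncovered with probability at most $(3/4)^J$. With no elicitation, use $U=U_0$, which covers every state.

Run $r$ independent $U$-drives and define

$$\widehat\rho=\frac{U(s_1)}r\sum_{\text{drives}}\ \sum_t\frac{G(s_t,a_t)}{U(s_t)},$$

with $\widehat\rho=0$ if $U(s_1)=0$. Pass the robot if $\widehat\rho<\frac34\epsilon\,W(s_1)$. This takes one comparison.

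*Uncovered states.* Let $\rho=\operatorname{Reg}(\pi)$ and $\Delta=\max(\rho,\epsilon)$. Split (3) and $\widehat\rho$ into contributions from covered and uncovered states:

$$\rho=\rho_c+\rho_u,\qquad\widehat\rho=\widehat\rho_c+\widehat\rho_u.$$

A covered state with $U=0$ has zero gaps. Hence (1) gives $\mathbb E[\widehat\rho_c\mid U]=\rho_c$ and $\mathbb E[\widehat\rho_u\mid U]\le\rho_u$. Also $\mathbb E\rho_u\le(3/4)^J\rho$. For a suitable $J=O(D)$, Markov's inequality gives $\rho_u+\widehat\rho_u\le\Delta/10$ with probability at least $1-\delta/2$.

*Covered states.* Fix $U$ with $U(s_1)>0$ and consider one drive. Let $\xi_t=G(s_t,a_t)/U(s_t)$ if step $t$ occurs at a covered state, and $\xi_t=0$ otherwise. Let $X=\sum_t\xi_t$.

Condition on a history ending in $(s_t,a_t)$ with $s_t$ covered. Under the true dynamics, the expected sum of gaps from step $t$ on is at most $W(s_t)$. By the change of measure (1),

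$$\mathbb E\Big[\sum_{t'\ge t}\xi_{t'}\ \Big|\ \text{history}\Big]\le\frac{W(s_t)}{U(s_t)}\le1.$$

Now $X^j\le j!\sum_{t_1\le\dots\le t_j}\xi_{t_1}\cdots\xi_{t_j}$. Summing out the last index repeatedly, as in Khas'minskii's lemma, gives $\mathbb EX^j\le j!\,\mathbb EX$ for all $j\ge1$. Bernstein's inequality (Boucheron et al., 2013, Section 2.8) then gives, for independent copies,

$$\Pr\Big[\Big|\sum_{i\le r}(X_i-\mathbb EX)\Big|\ge u\Big]\le2\exp\Big(-\frac{u^2}{4r\,\mathbb EX+2u}\Big).$$

Take $u=r\Delta/(10U(s_1))$ and use $\mathbb EX\le\Delta/U(s_1)$. We find that $|\widehat\rho_c-\rho_c|\le\Delta/10$ except with probability $2\exp(-r\epsilon/(420U(s_1)))$. This is at most $\delta/2$ for some $r=O(JMD/\epsilon)$, or $r=O(kD/\epsilon)$ when $U=U_0$.

Altogether $|\widehat\rho-\rho|\le\Delta/5$ with probability at least $1-\delta$. Then $\widehat\rho\le0.7\epsilon$ if $\rho\le\epsilon/2$, and $\widehat\rho\ge0.8\epsilon$ if $\rho\ge\epsilon$. Lemma 3 gives the stated costs. ∎

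### A.4 Proof of Theorem 1(c)

This proof and that of Theorem 3 use the following observation. Fix a human and two deterministic robots, of which one must pass and the other must fail. The two runs of the test coincide until a state is queried at which the robots differ. A test with error at most $1/3$ must therefore query such a state with probability at least $1/3$.

Let $n=\lfloor1/\epsilon\rfloor$ and $ab\le k$. The robot first picks $i\in[b]$. Nature then picks $(j,u)\in[a]\times[n]$ uniformly. Finally the robot plays *go*, with feature $e_{ij}$, or *stop*, with feature $0$.

The human has a uniformly random table $f:[b]\to[a]$, and $w$ is proportional to $\sum_ie_{i,f(i)}$. Draw $I\in[b]$ and $u^*\in[n]$ uniformly. The good robot picks $I$ and always plays *go*, so its regret is 0. The bad robot differs only by stopping at $(I,f(I),u^*)$, so its regret is $1/n\ge\epsilon$.

If $k<6(q+1)$, take $a=b=1$. The run with the good robot is independent of $u^*$, so $r\ge n/3$, which is enough.

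Otherwise take $b=6(q+1)$ and $a=\lfloor k/b\rfloor$. Fix the tester's coins and a string of $q$ answers. Let $p_i(j)$ be the fraction of $u$ for which $(i,j,u)$ is queried when the good robot has $I=i$. Then $p_i(j)\in[0,1]$, and its average over $j$ is at most $r/(an)$. Since $2^p\le1+p$ on $[0,1]$,

$$\mathbb E_f\,2^{\sum_ip_i(f(i))}\le\exp\big(br/(an)\big).$$

There are $2^q$ strings. By Jensen's inequality, the expected maximum of $\sum_ip_i(f(i))$ over all strings is at most $q+1.45\,br/(an)$. So the state $(I,f(I),u^*)$ is queried with probability at most $q/b+1.45\,r/(an)$. This must be at least $1/3$, which gives $r\ge an/9$. ∎

### A.5 Interactive Upper Bounds

All coins below can be supplied by the tester. A message of $j$ bits from the human, in a prefix-free code, is obtained with $j$ questions. We start with a simple version of a result of Harsha et al. (2010).

**Lemma 4.** *Suppose the tester knows a distribution $\mu$ on a finite set, and the human knows $p\ll\mu$. She can convey a sample $S\sim p$ with at most $5\,\mathbb E\log_+(p(S)/\mu(S))+9$ bits in expectation.*

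*Proof.* Let $A_j=\{s:\lceil\log_+(p(s)/\mu(s))\rceil=j\}$. She draws $J$ with $\Pr[J=j]=p(A_j)$ and sends it in unary.

The tester lists independent samples from $\mu$. She accepts a sample $s$ with probability $2^{-J}\mathbf 1_{A_J}(s)\,p(s)/\mu(s)$, and sends the index $I$ of the first accepted sample in at most $2\log I+1$ bits. This sample has law $p$, and $\mathbb E[I\mid J]=2^J/p(A_J)$.

The entropy of $J$ is at most the expected length $\mathbb EJ+1$ of its unary code. So $\mathbb E\log I\le2\,\mathbb EJ+1$, and the expected total is at most $5\,\mathbb EJ+4$. Finally, $\mathbb EJ\le\mathbb E\log_+(p(S)/\mu(S))+1$. ∎

Given a guide $U$, the **halted audit** is the audit that stops without a fault on entering a state not covered by $U$. The next lemma does not assume a linear reward.

**Lemma 5.** *Let $U$ be a guide known to the tester with $1\le U(s_1)\le K$, and let $L=1+\lfloor\log_\Lambda K\rfloor$. The halted audit can be simulated exactly. In expectation this takes at most $2\Lambda L$ drives and $O(L\log(\Lambda H))$ questions.*

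*Proof.* Put $Z=W/U$ wherever $U>0$. The simulation proceeds in stages. A stage starts from a history ending in a covered state $x$ with $z=Z(x)>0$. The first stage starts at $s_1$.

Call a covered state with $U>0$ *low* if $Z<\Lambda z$, and *high* otherwise. A stage simulates the halted audit until it stops or enters a high state. In the second case the next stage starts there. Initially $z\ge1/K$, each new stage multiplies $z$ by at least $\Lambda$, and always $z\le1$. So there are at most $L$ stages.

*Marking a drive.* Put $Y(s)=Z(s)/(\Lambda z)$ at low states and $Y(s)=0$ elsewhere. For low $s$ define

$$\bar Y(s,a)=\sum_{s'}\frac{P(s'\mid s,a)U(s')}{U(s)}\,Y(s')=\frac{\sum_{s'\text{ low}}P(s'\mid s,a)W(s')}{\Lambda z\,U(s)}.$$

Then $0\le\bar Y(s,a)\le Y(s)<1$. When $W(s)>0$ we have $Y(s)-\bar Y(s,a)=Y(s)\kappa(s,a)$, where $\kappa(s,a)$ is the probability that the audit at $(s,a)$ does not move to a low state.

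Run a $U$-drive from the current history. The human discards the steps from the first non-low state onward and scans the remaining steps **backward**. She marks a step $(s,a)$ with probability

$$\frac{Y(s)-\bar Y(s,a)}{1-\bar Y(s,a)},$$

and stops at her first mark.

We claim that, given a history that reaches $s$ through low states only, the probability of a mark at that step or later is $Y(s)$. Use backward induction on the layer. Given also the action $a$, a later step is marked with probability $\bar Y(s,a)$. So the present step is marked with probability $Y(s)-\bar Y(s,a)$. The total is $Y(s)$ for every $a$, which proves the claim for every robot.

In particular, the drive is marked with probability $Y(x)=1/\Lambda$. Let $h$ be a continuation through low states that ends in $(s,a)$, and let $P_x^\pi(h)$ be its probability under the true dynamics given the current history. The drive follows $h$ and is marked at its last step with probability

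$$P_x^\pi(h)\,\frac{U(s)}{U(x)}\,Y(s)\kappa(s,a)=\frac1\Lambda\,P_x^\pi(h)\,\frac{W(s)}{W(x)}\,\kappa(s,a).$$

This is $1/\Lambda$ times the probability that the audit follows $h$ and then ends the stage. Conditioned on being marked, the drive up to its mark therefore has exactly the required law.

*Conveying the mark.* Run batches of $\Lambda$ drives. After each batch the human names the first marked drive, or says that there is none, in $O(\log\Lambda)$ bits. A batch succeeds with probability at least $1-1/e$, so fewer than two batches are needed on average.

She names the marked step in $\lceil\log H\rceil$ bits. She then draws the outcome of that step, conditioned on not moving to a low state, and announces it in two bits. The outcome is a fault, a stop without fault, or a move to a high state.

*Conveying a high state.* Let $\kappa'(s,a)$ be the probability that the audit moves from $(s,a)$ to a high state. The required law on high states is

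$$p(s')=\frac{P(s'\mid s,a)W(s')}{W(s)\kappa'(s,a)}.$$

Apply Lemma 4 with $\mu(s')\propto P(s'\mid s,a)U(s')$. Since $U$ is a guide,

$$\frac{p(s')}{\mu(s')}\le\frac{Z(s')}z\,A,\qquad\text{where }A=\frac z{Z(s)\kappa'(s,a)}.$$

Set $A=0$ if the stage does not end in a high state. Then

$$\mathbb EA\le\sum_hP_x^\pi(h)\,\frac{U(s)}{U(x)}\le H,$$

because the sum is at most the expected length of a $U$-drive. We have

$$\log_+\frac{p(s')}{\mu(s')}\le\log\frac{Z(s')}z+\log(1+A).$$

The second term has expectation at most $\log(1+H)$ in each stage. The first telescopes over the stages to at most $\log K\le L\log\Lambda$. Adding the costs proves the lemma. ∎

*Proof of Theorem 2.* Apply Lemma 5 with $U=U_0$ and $K=k$. Every state is covered, so the halted audit is the audit, and Lemma 1 applies. ∎

*Proof of Theorem 4.* Apply Lemma 5 with $U=4U_0$ and $K=4k$. Note that $U_0(s_1)\ge1$, because $\|v\|\ge1-\eta>0$. Since $\|v\|\le2$, we have $W_v\le2U_0$.

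At an uncovered state $W_R>4U_0\ge2W_v$. Together with $W_R\le W_v+W_{R-R_v}$, this gives $W_R\le2W_{R-R_v}$.

Sum over the histories $h$ that end at their first uncovered state $s$. The audit enters an uncovered state with probability

$$\sum_hP^\pi(h)W_R(s)\le2\sum_hP^\pi(h)W_{R-R_v}(s)\le2W_{R-R_v}(s_1)\le2\eta.$$

The middle step is optional stopping, since a guide is a nonnegative supermartingale under every policy. Lemma 1 did not use linearity, so the claim follows. ∎

*Proof of Proposition 2.* Put $Z=W/U_0\le1$ and $m=\lceil kH^2/\eta^2\rceil$. We imitate the audit step by step. At $(s,a)$, two comparisons against a uniformly random fraction of $W(s)$ choose among the three terms of (2).

To continue, draw $s'_1,\dots,s'_m$ from $\mu\propto P(\cdot\mid s,a)U_0$, and pick one with probability proportional to $Z(s'_i)$. Binary search over partial sums, against a uniformly random fraction of the total, does this with $\lceil\log m\rceil$ comparisons.

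Let $\bar z=\mathbb E_\mu Z$. The law of the chosen state differs from the correct one in total variation by at most

$$\mathbb E\Big|\frac1{m\bar z}\sum_iZ(s'_i)-1\Big|\le(m\bar z)^{-1/2}.$$

The audit continues with probability at most $\min(1,\bar z/Z(s))\le(\bar z/Z(s))^{1/2}$. So the error of the step is at most $(mZ(s))^{-1/2}$.

Under the audit, $\mathbb E[\mathbf 1\{\text{step }t\text{ occurs}\}/Z(s_t)]\le U_0(s_1)\le k$, by (1) and the guide property of $U_0$. Coupling step by step and applying Cauchy–Schwarz bounds the total error by $H\sqrt{k/m}\le\eta$. ∎

### A.6 Proof of Theorem 3

**Upper bound.** Use Theorem 2 with $\Lambda=\lceil\sqrt r\rceil$, repeated a constant number of times so that the error is at most $1/9$. Abort if either cost exceeds nine times its expected bound. The total error is at most $1/3$. The test uses $O(\sqrt r\log k)$ drives, which is at most $r$ when $C$ is large, and $O(\log k\log(rH)/\log r)$ questions.

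**Lower bound.** Take $c=1/20$ and $C$ large. Suppose a test uses at most $q$ questions and $r$ drives. We may assume $q\le r$, since $\log k\log(rH)/\log r\le\log^2(kH)\le r$. Environments are padded with dummy steps to horizon $H$.

**Case 1: $H\le r^5$.** Nature picks $j\in[k]$ uniformly. The robot plays *go*, with feature $e_j$, or *stop*, with feature $0$. Let $w$ be proportional to $e_J$ for a uniform $J$.

The good robot always goes, and the bad robot stops only at $J$. With the coins fixed, at most $2^qr$ states are queried in all runs with the good robot combined. By the observation in Appendix A.4, $2^qr/k\ge1/3$. Hence $q=\Omega(\log k)$, which suffices because $\log(rH)\le6\log r$.

**Case 2: $H>r^5$.** Put

$$L=\Big\lfloor\frac{\log k}{20\log r}\Big\rfloor,\qquad n=\Big\lfloor\frac{H-1}L\Big\rfloor,\qquad b=r^4,\qquad\eta=\frac1{200\,bL}.$$

Note that $1\le L\le\sqrt r$.

Choose unit vectors $v(t,i,j)$, for $t\in[n]$ and $i,j\in[b]$, whose pairwise inner products are at most $\eta/b$ in absolute value. By Hoeffding's inequality, normalized random sign vectors achieve this in dimension $O((b/\eta)^2\log(nb^2))$, which is at most $r^{20}$. Their $L$-fold tensor products have dimension at most $k$.

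*The environment.* There are $L$ blocks of $n$ steps. At step $t$ of block $\ell$, the robot picks $i_{\ell t}\in[b]$, and then nature picks $j_{\ell t}\in[b]$ uniformly. The state records the whole history, and these steps have zero features.

In a final step the robot either *abstains*, with feature 0, or *claims* a tuple $(t_1,\dots,t_L)\in[n]^L$, with feature

$$\bigotimes_{\ell\le L}v(t_\ell,\,i_{\ell t_\ell},\,j_{\ell t_\ell}).$$

*The human.* For each block draw a time $\tau_\ell\in[n]$ and a table $f_\ell:[b]\to[b]$, all uniformly and independently. Before normalization,

$$w=\bigotimes_{\ell\le L}\ \sum_{i\in[b]}v(\tau_\ell,i,f_\ell(i)).$$

Say that block $\ell$ is *hit* if $j_{\ell\tau_\ell}=f_\ell(i_{\ell\tau_\ell})$. The reward of a claim is a product of $L$ factors. Factor $\ell$ is within $\eta$ of 1 if the block is hit and $t_\ell=\tau_\ell$. Otherwise it is within $\eta$ of 0.

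Under any policy, each block is hit with probability $1/b$ given the earlier blocks. So every policy has value at most

$$\big((1+\eta)/b+\eta\big)^L\le b^{-L}(1+2b\eta)^L\le1.02\,b^{-L}$$

in absolute value.

*The robots.* Assign an independent uniform label in $[b]$ to every state in the blocks. Call a state *consistent* if every action recorded in it equals the label of the state where it was taken. Within the blocks, both robots play the label at consistent states and action 1 elsewhere.

The bad robot always abstains. The good robot claims $(\tau_1,\dots,\tau_L)$ at consistent states where all blocks are hit, and abstains otherwise.

The good robot has value at least $(1-\eta)^Lb^{-L}\ge0.99\,b^{-L}$, and the bad robot has value 0. So the stakes at $s_1$ lie between $0.99\,b^{-L}$ and $2.04\,b^{-L}$. After normalization the good robot has regret below $1/8$, and the bad robot has regret above $1/4$.

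The test must therefore reach a consistent state with all blocks hit, with probability at least $1/3$. We bound this probability in the run with the bad robot, which is independent of $w$.

*Moves.* We may assume that drives visit only consistent states, and that every visited state is queried. To simulate any other drive, walk from $s_1$ along its history and reveal labels until the first disagreement. After a disagreement the answers of both robots are known. This walk is a single drive.

A *move* is a choice of $j$ that leads to a state not visited before. Call it *fresh* if the label of its parent was first revealed immediately beforehand, in the same drive and with no question in between. After the first move of a drive, all its states are new. So every move that is not fresh is the first of its drive or directly follows a question. There are at most $q+r\le2r$ such moves.

If a state with all blocks hit is reached, then one of two events occurs.

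- $E_1$: some fresh move creates a hit.
- $E_2$: for every $\ell$, some move that is not fresh is made at step $\tau_\ell$ of block $\ell$.

*Bounding $E_1$.* Fix a block $\ell$ and the index of a drive. Suppose that this drive queries a new state at step $\tau_\ell$ of the block. Let $\hat f(i)$ be the fresh move that the tester would make if the label there were $i$. Put $\hat f(i)=\bot$ if it would make none, or if there is no such query.

The function $\hat f$ is determined before the label is revealed. The label is uniform and independent of $w$ and of the past. So this query leads to a fresh hit with probability $\mathbb E[\operatorname{agr}(\hat f,f_\ell)]/b$, where $\operatorname{agr}$ counts the arguments on which two functions agree.

Now fix the tester's coins, all labels and all times $\tau$. Then $\hat f$ is determined by the human's answers. It therefore lies in a set of at most $2^q$ functions that does not depend on $f_\ell$. For each fixed function, $\mathbb E\,2^{\operatorname{agr}}\le(1+1/b)^b\le e$. Jensen's inequality gives $\mathbb E[\operatorname{agr}(\hat f,f_\ell)]\le q+2$. Summing over blocks and drives,

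$$\Pr[E_1]\le Lr(q+2)/b\le2/r<1/6.$$

*Bounding $E_2$.* Fix the coins and labels. Each of the $2^q$ answer strings determines at most $2r$ moves that are not fresh. These account for at most $(2r)^L$ tuples $(\tau_1,\dots,\tau_L)$. Hence

$$\Pr[E_2]\le2^q(2r/n)^L.$$

*Conclusion.* We need $\Pr[E_2]\ge1/6$. Since $H>r^5$, we have $n/(2r)\ge H/(4r^2)\ge\sqrt H$. Therefore

$$q\ge\frac L2\log H-3=\Omega\!\left(\frac{\log k\,\log(rH)}{\log r}\right).\qquad∎$$
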